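# Gaussian distributions on classical symmetric spaces with fixed root multiplicities: the large $N$ expansion to all orders, uniformly in the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of a Gaussian distribution on a symmetric space of rank $N$ is an $N$-fold integral. Heuveline, Said and Mostajeran studied its leading behaviour as $N\to\infty$ with $N\sigma^2$ fixed. We expand its logarithm to every order in $1/N$, with a remainder that is uniform over all $\sigma>0$. The result holds for every Dyson index $\beta>0$ and for the root systems $A$ and $BC$ with fixed multiplicities. It therefore covers positive definite matrices and the Siegel domain.

Besides recursively computable functions of $N\sigma^2$, the expansion contains a bulk and a boundary free energy, which depend on $\sigma$ but not on $N$. The bulk term is the same for all these families with a given $\beta$. We evaluate both terms for real, complex and quaternionic positive definite matrices. For the Siegel domain we evaluate the bulk term and obtain an explicit formula for the partition function up to a bounded factor, for all $\sigma$ and all large $N$.

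## I. Introduction

### A. Motivation

Riemannian Gaussian distributions are used to model populations of covariance matrices. Unstructured covariances lead to the space of symmetric positive definite (SPD) matrices, and block-Toeplitz covariances lead to the Siegel domain [3]. In both cases the likelihood contains a normalisation factor $Z(\sigma)$, the **partition function**, which is hard to evaluate when the rank $N$ is large.

The main result of [1] (Propositions 5–7, derived by an informal saddle-point argument) describes the limit of $N^{-2}\log Z$ for positive definite matrices when $N\sigma^2$ is fixed. This leaves two difficulties. First, the limit determines $Z$ only up to a factor $e^{o(N^2)}$. Second, $\sigma$ is estimated from data and need not be of order $N^{-1/2}$. One would like an approximation of $Z$ with small relative error for all $\sigma$ at once.

### B. Outline

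For fixed root multiplicities, we prove the following.

1. An expansion of $\log Z$ with remainder $O(N^{1-K})$ for any $K\ge2$, uniformly in $\sigma\in(0,\infty)$, for all $\beta>0$ and both classes of root systems (Proposition 2, the main result).
2. A universality statement at every variance: the bulk free energy does not depend on the class. In particular, it is the same for the Siegel domain and for SPD matrices.
3. Explicit bulk and boundary terms for the three cones of positive definite matrices, and a formula up to a bounded factor for the Siegel domain (Propositions 5 and 6).

Section II sets up the integrals. Exact products are known for complex groups [1], [5], and Pfaffian formulas are known for real and quaternionic matrices [4]. The leading term at fixed $N\sigma^2$ was developed further in [2]. Said [5] extended it to the classical symmetric spaces, including the Siegel domain.

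Section III compares successive ranks when $N\sigma^2$ is large. It treats the eigenvalues as a perturbed lattice, a viewpoint familiar from the one-dimensional Coulomb gas [16], [6].

Section IV proves the main result. At fixed $N\sigma^2$, general theorems on all-order expansions are due to Borot and Guionnet [8] and to Borot, Guionnet and Kozlowski [9]. Corrections for the present class $A$ model were computed in [11]. The closest work beyond that regime is [10], where $N\sigma^2$ grows like a small power of $N$. It compares general convex potentials with the Gaussian one up to $o(1)$, and evaluates the Gaussian integral in the determinantal case. We use the loop equation method of [12], [8], keeping polynomial control in $N\sigma^2$. Uniformity in $\sigma$ then comes from matching with Section III.

Section V gives the explicit formulas, and Section VI lists what remains open.

## II. Gaussian distributions on the classical symmetric spaces

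### A. The two classes of spaces

Write $h=\sigma^2$ and $s(y)=2\sinh(y/2)$. Fix $\beta>0$ and $a,b\ge0$.

**Definition 1.**

1. In **class $A$**, the chamber is $\mathcal C_N=\{x_1<\dots<x_N\}$. The positive roots are $x_j-x_i$ for $i<j$, with multiplicity $\beta$. We put $d=1$.
2. In **class $BC$**, the chamber is $\mathcal C_N=\{0<x_1<\dots<x_N\}$. The positive roots are $x_j\pm x_i$ for $i<j$, together with $x_i$ and $2x_i$. Their multiplicities are $\beta$, $a$ and $b$ respectively. We put $d=2$.

Denoting the positive roots by $\alpha$ and their multiplicities by $m_\alpha$, set
$$z_N(h)=(2\pi h)^{-N/2}\int_{\mathcal C_N}e^{-|x|^2/2h}\prod_\alpha s(\alpha(x))^{m_\alpha}\,dx .\tag{1}$$

In polar coordinates, with the metric scaled so that $|x|$ is the distance to the mean, $Z(\sigma)$ equals $\sigma^Nz_N(\sigma^2)$ times a factor independent of $\sigma$ [3], [5]. Class $A$ with $\beta=1,2,4$ gives real, complex and quaternionic positive definite matrices. Class $BC$ gives the following spaces [5, Table I], where $\nu\ge0$ is fixed.

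| Isometry group | $(\beta,a,b)$ |
|---|---|
| $\mathrm{Sp}(2N,\mathbb R)$ (Siegel domain) | $(1,0,1)$ |
| $\mathrm{SO}(N,N+\nu)$, $\mathrm{SU}(N,N+\nu)$, $\mathrm{Sp}(N,N+\nu)$ | $(1,\nu,0)$, $(2,2\nu,1)$, $(4,4\nu,3)$ |
| $\mathrm{SO}^*(4N)$, $\mathrm{SO}^*(4N+2)$ | $(4,0,1)$, $(4,4,1)$ |
| $\mathrm{SO}(2N,\mathbb C)$, $\mathrm{SO}(2N+1,\mathbb C)$, $\mathrm{Sp}(2N,\mathbb C)$ | $(2,0,0)$, $(2,2,0)$, $(2,0,2)$ |

With the normalisation of the Siegel metric used in [1], one takes $h=4\sigma^2$ instead.

Throughout, we use
$$n=dN,\qquad \hbar=\frac{\beta h}2,\qquad t=n\hbar,\qquad \rho=\frac12\sum_\alpha m_\alpha\alpha,\qquad \kappa=\sum_\alpha m_\alpha .$$
Thus $t$ is a rescaled **'t Hooft parameter**. We have $\rho_i=\frac\beta2(2i-N-1)$ in class $A$ and $\rho_i=\beta(i-1)+\frac a2+b$ in class $BC$. Completing the square in (1) gives
$$z_N=e^{h|\rho|^2/2}p_N,\qquad p_N=\int w_N\,d\mathcal N(h\rho,hI),\qquad w_N=\mathbf 1_{\mathcal C_N}\prod_\alpha(1-e^{-\alpha})^{m_\alpha}.\tag{2}$$
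In class $A$ with $\beta=2$, the known exact formula [1, Proposition 3], [6] reads
$$p_N=\prod_{j=1}^{N-1}(1-e^{-jh})^{N-j}.\tag{3}$$

Constants may depend on $\beta,a,b$ and on fixed auxiliary parameters, but never on $N$ or $h$. Estimates are meant for large $N$, and $O(N^{-\infty})$ means $O(N^{-L})$ for every $L$.

### B. Three standard tools

Each law considered below is a Gaussian law $\mathcal N(\bar x,hI)$ reweighted by some $w_N$. Write its density on the chamber as $e^{-H}$.

**Concentration.** Since $w_N$ is log-concave, the law is a $1$-Lipschitz image of the Gaussian law [14]. An $L$-Lipschitz function therefore has variance at most $hL^2$. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2hL^2}$.

**The FKG inequality.** If a density satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$, then increasing functions are nonnegatively correlated [15]. Reweighting by an increasing function thus raises the mean of every increasing function, and reweighting by a decreasing function lowers it. Our densities satisfy the hypothesis. They are products of one-variable functions and of the factors $(e^{x_j}-e^{x_i})_+^\beta$ or, on $(0,\infty)^N$, $(\cosh x_j-\cosh x_i)_+^\beta$, and each factor satisfies it.

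**Integration by parts.** Let $\mathbf v$ be a smooth vector field which, with its derivative, grows at most exponentially. If $\mathbf v$ is tangent to the walls of the chamber, then
$$\mathbb E[\mathbf v\cdot\nabla H-\operatorname{div}\mathbf v]=0.\tag{4}$$
For $\mathbf v=x-x^*$ with $x^*\in\mathcal C_N$, the outward flux is nonnegative by convexity. Hence $\mathbb E[(x-x^*)\cdot\nabla H]\le N$.

## III. Comparing successive ranks at finite $N$

We show that, for large $t$, the cost of adding a particle at the top hardly depends on what lies at the bottom.

**Proposition 1.** *Fix $0<\varepsilon<1$. Uniformly in $h\ge N^{\varepsilon-1}$,*
$$\log\frac{p^A_{N+1}}{p^A_N}=\log\frac{p^A_N}{p^A_{N-1}}+O(N^{-\infty}),\qquad \log\frac{p^{BC}_N}{p^{BC}_{N-1}}=\log\frac{p^A_N}{p^A_{N-1}}+O(N^{-\infty}).$$

The proof rests on two lemmas. Since $w^A_N$ is translation invariant, we may use the centres $c_i=h(\beta(i-1)+\frac a2+b)$ in both classes. For $r\ge0$, put $\bar x_i=c_i+r\mathbf 1_{i=N}$ and $y_i=x_i-\bar x_i$. Define laws $\mathbb P^0_r,\mathbb P^1_r,\mathbb P^2_r$ by reweighting independent $\mathcal N(\bar x_i,h)$ variables by, respectively,
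$$w^A_N(x_1,\dots,x_N),\qquad w^A_{N+1}(x_0,\dots,x_N),\qquad w^{BC}_N(x_1,\dots,x_N).$$
The laws of $(x_1,\dots,x_N)$ under $\mathbb P^1_r$ and $\mathbb P^2_r$ have increasing densities with respect to $\mathbb P^0_r$. By FKG, they dominate $\mathbb P^0_r$.

**Lemma 1.** *Under each of these laws, $|\mathbb Ey_i|\le C(h+\log N)$ for all $i$, $h>0$ and $r\ge0$.*

*Proof.* First consider the top particle of an unshifted system $x_1<\dots<x_k$. In class $A$, equation (4) with $\mathbf v_i=e^{x_i}$ gives
$$\mathbb E\sum_i(x_i-c_k-h)e^{x_i}=0 .$$
Since $ue^u\ge e^u-1$, we get $\mathbb Ee^{x_k-c_k-h}\le k$. By Jensen's inequality, $\mathbb Ex_k\le c_k+h+\log k$.

In class $BC$, the choice $\mathbf v_i=\sinh x_i$ gives
$$\mathbb E\sum_ix_i\sinh x_i\le h\big(1+\beta(k-1)+a+b\big)\,\mathbb E\sum_i\cosh x_i .$$
Put $\tau=c_k+h(1+\frac a2)+1$. Using $x\sinh x\ge(x-1)\cosh x$, we obtain
$$\mathbb E\sum_i\cosh x_i\le\mathbb E\sum_i(\tau+1-x_i)\cosh x_i\le ke^\tau .$$
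Hence $\mathbb Ex_k\le\tau+\log2k$.

Now return to the three laws. For $i<N$, integrating out the particles above $x_i$ reweights the system with top particle $x_i$ by a decreasing function. FKG then gives the upper bound on $\mathbb Ey_i$. For $i=N$, the upper bound follows from $\partial_r\mathbb Ey_N=\operatorname{Var}(x_N)/h-1\le0$.

For the lower bounds, $\mathbb Ey_N\ge0$ because the weights increase in $x_N$. For $i<N$ in class $A$, the bound at $r=0$ follows by reflection. It persists for $r>0$, since the shift reweights by the increasing function $e^{rx_N/h}$. Finally, $\mathbb P^2_r$ dominates $\mathbb P^0_r$. ∎

**Lemma 2.** *For $j=1,2$, we have $\mathbb E^j_ry_N-\mathbb E^0_ry_N=O(N^{-\infty})$, uniformly in $r\ge0$ and $N^{\varepsilon-1}\le h\le N$.*

*Proof.* We construct a function that increases on typical configurations but has almost the same mean under all three laws. For a small constant $\delta>0$, put
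$$R=(1+h)N^{\varepsilon/2},\qquad\lambda=\frac\delta R,\qquad\chi(x)=e^{\lambda(x-\bar x_N)},\qquad k_\lambda(u)=\frac{e^{\lambda u}-1}{e^u-1},$$
and define
$$\mathcal G(x)=\sum_{i=1}^N\chi(x_i)\Big(\frac{y_i}h-\lambda\Big)-\beta\sum_{1\le i<l\le N}\chi(x_i)\,k_\lambda(x_l-x_i).$$

By Lemma 1 and concentration, $\max_i|y_i|\le R$ outside an event of probability $O(N^{-\infty})$. Moreover, all fixed moments of $y_i/R$ and $e^{\lambda y_i}$ are bounded. Since $\chi(x_i)\le e^{\lambda y_i}$ and $0\le k_\lambda\le1$, the $L^2$ norms of $\mathcal G$ and $y_N$ are at most $N^C$. We also have
$$\lambda(\bar x_N-\bar x_1)\ge\delta\beta h(N-1)/R\ge cN^{\varepsilon/2}.\tag{5}$$

*The means of $\mathcal G$.* Equation (4) with $\mathbf v_i=\chi(x_i)$ says that $\mathbb E^0_r\mathcal G=0$. Under $\mathbb P^1_r$ the same identity has extra terms involving $x_0$, bounded in total by $\chi(x_0)(|y_0|/h+CN)$.

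Under $\mathbb P^2_r$ we use the tangent field $\mathbf v_i=\chi(x_i)-\chi(0)$. Since $0\le\mathbf v_i\le\chi(0)(e^{x_i}-1)$, each additional root contributes $m_\alpha\alpha(\mathbf v)/(e^{\alpha(x)}-1)\le C\chi(0)$. The extra terms are thus bounded by $\chi(0)(\sum_i|y_i|/h+CN^2)$. In view of (5),
$$\mathbb E^j_r\mathcal G=O(N^{-\infty})\qquad(j=0,1,2).\tag{6}$$

*Monotonicity.* Let $\mathcal D$ be the convex set where $x_1\le\dots\le x_N$ and $\max_i|y_i|\le R$. For $u\ge0$ and $\lambda\le\frac14$, we have $|k_\lambda(u)|+|k_\lambda'(u)|\le C\lambda e^{-u/2}$. The centres are at least $\beta h$ apart, so $\sum_le^{-|x_i-x_l|/2}\le CR/h$ on $\mathcal D$. Using also that $\chi$ is increasing, we find on $\mathcal D$
$$\partial_i\mathcal G\ge\chi(x_i)\Big(\frac1h-\frac{\lambda R}h-\lambda^2-\frac{C\lambda R}h\Big)\ge\frac{\chi(x_i)}{2h},$$
provided $\delta$ is small enough. Since $\chi(x_N)\ge e^{-\delta}\ge\frac12$ there, $\mathcal G-y_N/4h$ is increasing on $\mathcal D$.

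Let $\Pi$ clip each $y_i$ to $[-R,R]$. This map is increasing, and it sends the chamber into $\mathcal D$ because $\bar x_i$ increases with $i$. Hence $(\mathcal G-y_N/4h)\circ\Pi$ is increasing on the chamber. Composing with the map that sorts the coordinates extends it to an increasing function on $\mathbb R^N$.

We apply stochastic domination to this function and to $y_N$, and then remove $\Pi$ by the Cauchy–Schwarz inequality. This gives
$$0\le\mathbb E^j_ry_N-\mathbb E^0_ry_N\le4h\big(\mathbb E^j_r\mathcal G-\mathbb E^0_r\mathcal G\big)+O(N^{-\infty}),$$
and (6) completes the proof. ∎

*Proof of Proposition 1.* Suppose first that $h\le N$. Let $p^j(r)$ be the normalising constant of $\mathbb P^j_r$, and let $p^j(\infty)$ be that of the same system without $x_N$. Then $\partial_r\log p^j=\mathbb E^j_ry_N/h$. By Lemma 2, the three numbers $\log(p^j(0)/p^j(N^2))$ agree up to $O(N^{-\infty})$.

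The ratio $p^j(N^2)/p^j(\infty)$ is the mean of the factors of the weight that involve $x_N$, with $x_N\sim\mathcal N(c_N+N^2,h)$ independent of the other particles. By Lemma 1 and concentration, every root involving $x_N$ exceeds $N^2-2R\ge N$ outside an event of probability $O(N^{-\infty})$. The ratio is therefore $1+O(N^{-\infty})$. Since the $p^j(0)/p^j(\infty)$ are the three ratios in the statement, the claim follows.

Now suppose that $h\ge N$. Every root of positive multiplicity satisfies $\alpha(h\rho)\ge ch$. Gaussian tail bounds in (2) show that $p_{N-1}$, $p_N$ and $p_{N+1}$ all equal $p_*+O(N^2e^{-c'h})$. Here $p_*=\frac12$ in class $BC$ with $a=b=0$, and $p_*=1$ otherwise. ∎

## IV. The large $N$ expansion

### A. The main result

For $t>0$, define $\ell>0$, the function $v$, and the **master field** $\mu=\mu_t$ by
$$\cosh\frac\ell2=e^{t/2},\qquad v(x)=e^{-t/2}\cosh\frac x2,\qquad\mu(dx)=\varrho(x)\,dx=\frac{\arccos v(x)}{\pi t}\mathbf 1_{|x|\le\ell}\,dx .$$
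This is the known Stieltjes–Wigert density in logarithmic coordinates [7], [6]. Its entropy is $\log2t+S(t)/t$, where
$$S(t)=\int_0^\ell\eta(v(x))\,dx,\qquad\eta(v)=-\tfrac2\pi\arccos(v)\,\log\big(\tfrac2\pi\arccos v\big).$$
Since $\eta(v)=O(v)$, dominated convergence in the variable $\ell-x$ shows that $S(t)\to S_\infty=2\int_0^1\eta(v)\,dv/v$ as $t\to\infty$.

**Proposition 2 (uniform expansion).** *Fix the class and the multiplicities $\beta>0$, $a,b\ge0$. There are functions $f(h)$ and $g(h)$, and smooth functions $\Phi_0(t),\Phi_1(t),\dots$ on $(0,\infty)$, such that for every $K\ge2$,*
$$\sup_{h>0}\Big|\log z_N(h)-\frac h2|\rho|^2-Nf(h)-g(h)-\sum_{k=0}^Kn^{2-k}\Phi_k(t)\Big|=O(N^{1-K}).\tag{7}$$
*They have the following properties.*

1. *Each $\Phi_k$ is $O(t^{-\infty})$ as $t\to\infty$. For $k\ge3$, it is bounded on $(0,\infty)$.*
2. *The **bulk free energy** $f$ depends on $\beta$, but not on the class or on $a,b$.*
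3. *The first two coefficients are*
$$\Phi_0(t)=-\frac\beta{2d}\,\frac{\operatorname{Li}_3(e^{-t})}{t^2},\tag{8}$$
$$\Phi_1(t)=\frac1{d\,t}\Big[\big(1-\tfrac\beta2\big)\big(S(t)-S_\infty\big)+\tfrac12\big(a+b-\tfrac\beta2\big)\operatorname{Li}_2(e^{-t})+(2b-\beta)\operatorname{Li}_2(-e^{-t/2})\Big].\tag{9}$$
*The two dilogarithm terms are omitted in class $A$.*

We call $g$ the **boundary free energy**. Each $\Phi_k$ is obtained from a finite recursion of explicit integrals, given by (15), (17) and (19).

**Remark 1.** In class $A$ with $\beta\ne2$, formula (9) gives a nonzero term of order $N$, as expected from [8], [11]. The remainder $O(N^{-2})$ stated for $N^{-2}\log Z$ in [1], [2] therefore fails for these $\beta$. Also, (3) shows that the $\beta=2$ limit of $N^{-2}\log z_N$ is
$$\frac t6-\frac{\pi^2}{6t}+\frac{\operatorname{Li}_3(1)-\operatorname{Li}_3(e^{-t})}{t^2}.$$
The term $-\pi^2/6t$ is missing from the trilogarithm formulas of [1], [2].

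The rest of this section proves Proposition 2.

### B. The master field and its fluctuations

Put $X=e^x$ and $Y=e^y$. Let
$$\Sigma(X)=\sqrt{(X+1)^2-4e^tX},$$
with the cut $[e^{-\ell},e^\ell]$ and $\Sigma\sim X$ at infinity. The function $\frac2t\log\frac{X+1-\Sigma(X)}{2e^{t/2}}$ is holomorphic on the sphere minus the cut. It equals $1$ at infinity and $-1$ at zero, and its boundary values on the cut are $x/t\mp2\pi i\varrho(x)$.

By Liouville's theorem, it differs from $\int\frac{X+Y}{X-Y}\mu(dy)$ by a constant. Comparing the values at zero and infinity shows that the constant vanishes and that $\mu$ has mass one. We recover the **saddle-point equation**, together with its continuation off the support:
$$\frac xt-\mathrm{PV}\!\int\coth\frac{x-y}2\,\mu(dy)=\frac2t\operatorname{sgn}(x)\operatorname{arcosh}(v(x))\,\mathbf 1_{|x|>\ell}.\tag{10}$$

For a function $\zeta$, define
$$D\zeta(x,y)=(\zeta(x)-\zeta(y))\coth\frac{x-y}2,\qquad\Xi\zeta(x)=\frac{x\zeta(x)}t-\int D\zeta(x,y)\,\mu(dy).$$
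Integrating (10) against $\zeta\mu$ and symmetrising gives
$$t^{-1}\mu(x\zeta)=\tfrac12\mu^{\otimes2}(D\zeta).\tag{11}$$
This remains valid for piecewise smooth $\zeta$ with finitely many jumps. Indeed, $D\zeta$ is then integrable, and the truncated principal values converge in $L^2(\mu)$.

Let $x$ have density proportional to the integrand of (1). Put $M=\sum_i\delta_{x_i}$ in class $A$ and $M=\sum_i(\delta_{x_i}+\delta_{-x_i})$ in class $BC$. The fluctuation $\xi=M-n\mu$ has mass zero.

**Definition 2.** A family $\phi$ of functions on $\mathbb R^m$, indexed by $\ell$, is **tempered** if $(\ell,u)\mapsto\phi(\ell u)$ is smooth on $[0,\infty)\times\mathbb R^m$, and this function and each of its derivatives are bounded by polynomials in $\ell$ and $|u|$. We then write $\phi\in\mathcal T_m$ and $\langle\phi\rangle=\mathbb E\,\xi^{\otimes m}(\phi)$. For $m=0$, we set $\langle\phi\rangle=\phi$.

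For example, $t/\ell^2$ and $\ell^2/t$ lie in $\mathcal T_0$, and $x^2/t$ lies in $\mathcal T_1$.

**Lemma 3.** *For $\phi\in\mathcal T_m$, there is $C$ such that $|\langle\phi\rangle|\le Cn^{m/2}(1+t)^C$ for all $t>0$.*

*Proof.* Let $q$ and $q_*$ be the quantile functions of $M/n$ and $\mu$, and put $Q=\sqrt n\,\|q-q_*\|_2/\ell$. We first show that all moments of $Q$ are bounded.

The function $q$ is constant on $n$ cells of length $1/n$. Let $x_i^*$ be the average of $q_*$ over the cell where $q=x_i$. Then $x^*$ is a deterministic point of $\mathcal C_N$. For $r>r'$, write $\Delta q=q(r)-q(r')$, and similarly $\Delta q_*$.

Let $\Omega$ be the set of pairs $r>r'$ that lie neither in the same cell nor, in class $BC$, in mirror-image cells. The omitted pairs have area at most $1/n$. Direct differentiation gives
$$d\,(x-x^*)\cdot\nabla H=\frac{\beta n^2}2\Big[\frac1t\int q(q-q_*)-\iint_\Omega\coth\frac{\Delta q}2\,(\Delta q-\Delta q_*)\Big]-E .$$
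Here $E=0$ in class $A$, while in class $BC$
$$E=2\sum_i(x_i-x_i^*)\Big(\frac a2\coth\frac{x_i}2+b\coth x_i\Big)\le C\sum_i(1+x_i).$$
By Section II-B, the mean of $d\,(x-x^*)\cdot\nabla H$ is at most $n$.

Next, apply (11) to $\zeta=q\circ q_*^{-1}-\mathrm{id}$. On the omitted pairs use $\Delta q\ge0$ and $u\coth(u/2)\le2+u$. This gives
$$\frac1t\int q_*(q-q_*)\ge\iint_\Omega\coth\frac{\Delta q_*}2\,(\Delta q-\Delta q_*)-\frac{2+2\ell}n .$$
We subtract and use that $\coth$ decreases on $(0,\infty)$, obtaining
$$t^{-1}\,\mathbb E\|q-q_*\|_2^2\le Cn^{-1}\big(1+\ell+\mathbb E\|q-q_*\|_2\big).$$
Since $t(1+\ell)\le C\ell^2$, we get $\mathbb EQ^2\le C(1+\mathbb EQ)$, and so $\mathbb EQ^2\le C$. Moreover, $Q$ is $\sqrt d/\ell$-Lipschitz in $x$, and $h\le C\ell^2$. Concentration now bounds all moments of $Q$.

All atoms of $M$ have modulus at most $\ell(1+Q)$. Write $\xi(\psi)=n\int_0^1(\psi(q)-\psi(q_*))$ and apply the fundamental theorem of calculus in each variable. Then
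$$|\xi^{\otimes m}(\phi)|\le(\sqrt n\,Q)^m\sup_{|u|_\infty\le1+Q}\big|\partial_{u_1}\cdots\partial_{u_m}\phi(\ell u)\big|,$$
and the lemma follows. ∎

We next invert $\Xi$. The formula is Tricomi's inversion of the finite Hilbert transform, extended to the whole line as in [13]. What we need in addition is its dependence on $\ell$. Let
$$\omega(v)=\int_0^\infty\frac{dr}{v+\cosh r}.$$
This equals $\arccos(v)/\sqrt{1-v^2}$ for $0\le v<1$ and $\operatorname{arcosh}(v)/\sqrt{v^2-1}$ for $v>1$. Define
$$\mathcal I\phi(x)=\frac t{4\pi\,\omega(v(x))}\int_{-\ell}^\ell\frac{\phi(x)-\phi(y)}{\sinh\frac{x-y}2}\,\frac{dy}{\sqrt{1-v(y)^2}} .\tag{12}$$
This operator sends even functions to odd ones. On functions of several variables, it acts on the first.

**Lemma 4.**

1. *For smooth $\phi$ and $\psi$, the function $\Xi\mathcal I\phi-\phi$ is constant, and $\mu(\psi'\,\mathcal I\phi)=\mu(\phi'\,\mathcal I\psi)$.*
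2. *The operator $\ell^{-1}\mathcal I$ preserves $\mathcal T_m$. Integrating one variable against $\mu$ maps $\mathcal T_m$ to $\mathcal T_{m-1}$.*

*Proof.* 1. Regard $\phi$ as a function of $X$, and put
$$\hat\phi(X)=\frac1\pi\int_{e^{-\ell}}^{e^\ell}\frac{\phi(X)-\phi(Y)}{X-Y}\frac{dY}{|\Sigma(Y)|}.$$
Then $\mathcal I\phi=te^{t/2}\sqrt X\,\hat\phi/\omega(v)$ and $\mathcal I\phi\,d\mu=\hat\phi\,|\Sigma|\,dX/(2\pi X)$. By (10) and the identity $\coth\frac{x-y}2=1+\frac{2Y}{X-Y}$,
$$\Xi\mathcal I\phi=\hat\phi(X)\Sigma(X)\mathbf 1_{|x|>\ell}+\frac1\pi\mathrm{PV}\!\int_{e^{-\ell}}^{e^\ell}\frac{\hat\phi(Y)|\Sigma(Y)|}{X-Y}\,dY+\text{const}.$$

Map the cut affinely onto $[-1,1]$, and let $T_k,U_k$ be the Chebyshev polynomials. For $\phi=T_k$ with $k\ge1$, we have $\hat\phi=U_{k-1}$ in the new variable. The integral term equals $T_k$ on the cut and $T_k-U_{k-1}\Sigma$ off it. This proves the first claim for polynomials.

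Likewise, $\mu(\psi'\,\mathcal I\phi)=\frac1{2\pi}\int\hat\phi\,\partial_X\psi\,|\Sigma|\,dX$ equals $\frac k4\delta_{kl}$ for $\phi=T_k$ and $\psi=T_l$, and this is symmetric. Both claims extend to smooth functions by $C^2$ approximation on compact intervals.

2. Put $x=\ell u$ and $y=\ell u'$, with $|u'|\le1$. Then $\sqrt{1-v(y)^2}=\ell\sqrt{1-u'^2}/\Theta$, where
$$\Theta=(1+e^{-\ell})\Big(\frac{\ell-y}{1-e^{y-\ell}}\cdot\frac{\ell+y}{1-e^{-y-\ell}}\Big)^{1/2}\ge1 .$$
The function $\Theta$ is smooth in $(\ell,u')$, with polynomially bounded derivatives. The density of $\mu$ in the variable $u'$ is $\ell^2\omega(v)\sqrt{1-u'^2}/(\pi t\Theta)$, which gives the claim about $\mu$. Next,
$$\frac{\mathcal I\phi(\ell u)}\ell=\frac t{4\pi\ell^2}\int_{-1}^1\frac{\phi(\ell u)-\phi(\ell u')}{u-u'}\cdot\frac{x-y}{\omega(v(x))\sinh\frac{x-y}2}\cdot\frac{\Theta\,du'}{\sqrt{1-u'^2}} .$$

Divided differences of tempered functions are tempered, so only the middle factor needs attention. The integral defining $\omega$ gives $\omega\ge1/(1+v)$ and $|v^j\omega^{(j)}|\le j!\,\omega$. All derivatives of $\log v$ of positive order in $(x,\ell)$ are bounded, and $v(x)\le e^{|x-y|/2}$.

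Hence $1/\omega(v(x))$ and all its derivatives in $(x,\ell)$ are $O(e^{|x-y|/2})$. On the other hand, $(x-y)/\sinh\frac{x-y}2$ and all its derivatives are $O((1+|x-y|)e^{-|x-y|/2})$. The exponentials cancel, and the product has polynomially bounded derivatives. ∎

### C. The loop equations

Let $z_N^0$ be the **flat partition function**, obtained by replacing $s(y)$ by $y$ in (1). It is evaluated in the Appendix.

**Proposition 3.** *There are smooth functions $F_k(t)$ such that, for every $K\ge2$ and all $t>0$,*
$$\log\frac{z_N}{z_N^0}=\sum_{k=0}^Kn^{2-k}F_k(t)+O\big(n^{1-K}(1+t)^{C_K}\big).\tag{13}$$
*Each $F_k$ is $O(\sqrt t)$ at zero. On $[1,\infty)$, it and its derivatives are polynomially bounded.*

*Proof.* Put $W=0$ in class $A$, and $W=a\log|s(x)|+(b-\frac\beta2)\log|s(2x)|$ in class $BC$. Define
$$J\zeta=\big(1-\tfrac\beta2\big)\zeta'+W'\zeta .$$
Let $\mathbf v_i=\zeta(x_i)$, where $\zeta$ is odd in class $BC$. Using $D\zeta(x,x)=2\zeta'(x)$ and, for odd $\zeta$, $D\zeta(x,-x)=2\zeta(x)\coth x$, we find
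$$\begin{aligned}d\,(\mathbf v\cdot\nabla H-\operatorname{div}\mathbf v)&=\frac1hM(x\zeta)-\frac\beta4M^{\otimes2}(D\zeta)-M(J\zeta)\\&=\frac{\beta n}2\xi(\Xi\zeta)-\frac\beta4\xi^{\otimes2}(D\zeta)-M(J\zeta).\end{aligned}\tag{14}$$
The second equality uses (11).

Now let $\phi\in\mathcal T_m$ with $m\ge1$. In class $BC$, first replace $\phi$ by its even part in the first variable, which does not change $\langle\phi\rangle$. Set $\zeta=\mathcal I\phi$ and
$$\mathcal L\phi=\frac2\beta\Big(J\zeta+d\sum_{j=2}^m(\partial_j\zeta)\big|_{x_j=x_1}\Big)\in\mathcal T_m\oplus\mathcal T_{m-1}.$$
Here $J$, like $D$ below, acts on the first variable.

The field $\mathbf v_i=\xi^{\otimes(m-1)}(\zeta(x_i,\cdot))$ is tangent to the walls. Apply (4) and (14) to it. Differentiating the $j$-th copy of $\xi$ produces $(\partial_j\zeta)|_{x_j=x_1}$, integrated against $M$ in the first variable. Substituting $M=n\mu+\xi$ and using Lemma 4 gives the **loop equation**
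$$\langle\phi\rangle=\langle\mathcal A\phi\rangle+\frac1n\langle\mathcal B\phi\rangle,\qquad\mathcal A\phi=\int\mathcal L\phi\;\mu(dx_1),\qquad\mathcal B\phi=\mathcal L\phi+\tfrac12D\zeta .\tag{15}$$

The operators $\mathcal A$ and $\mathcal B$ preserve temperedness. Indeed, $\zeta/\ell$ is tempered by Lemma 4. So are the first derivatives and divided differences of $\zeta$, and so is $\zeta/x$ when $\zeta$ is odd. The remaining factors $xW'(x)$ and $(x-y)\coth\frac{x-y}2$ are tempered as well.

The operator $\mathcal A$ strictly lowers the number of variables, and $\mathcal B$ raises it by at most one. Substitute (15) into itself, stopping each term once it has no variables or carries $n^{-L}$. This takes finitely many steps. A term of the second kind has at most $m+L$ variables, so by Lemma 3 it is $O(n^{(m-L)/2}(1+t)^C)$.

Since $L$ is arbitrary, $\langle\phi\rangle$ has an expansion $\sum_kn^{-k}\phi^{[k]}$ to all orders. The coefficients $\phi^{[k]}$ lie in $\mathcal T_0$, and the remainders are polynomially bounded in $t$.

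At fixed $N$, we have $t\,\partial_t\log z_N=\frac{\beta n}{4d}\,\mathbb EM(x^2/t)-\frac n{2d}$. Therefore
$$t\,\partial_t\log z_N=\sum_{k=0}^Kn^{2-k}G_k(t)+O\big(n^{1-K}(1+t)^C\big),\tag{16}$$
with $G_k\in\mathcal T_0$. Explicitly, and defining $F_k$ at the same time,
$$G_0=\frac\beta{4d}\,\mu(x^2/t),\qquad G_{k+1}=\frac\beta{4d}(x^2/t)^{[k]}-\frac{\delta_{k0}}{2d},\qquad F_k(t)=\int_0^t\frac{G_k(\tau)-G_k(0)}\tau\,d\tau .\tag{17}$$
Since $\ell\sim2\sqrt t$ at zero, the $F_k$ have the stated properties.

Put $\Lambda=\log(z_N/z_N^0)$. By scaling, $t\,\partial_t\log z_N^0=\kappa/2$, and $t\,\partial_t\log z_N\to\kappa/2$ as $t\to0$. Subtracting from (16) its limit at $t=0$ gives
$$t\Lambda'=\sum_{k\le K}n^{2-k}\,tF_k'+O\big(n^{1-K}(1+t)^C\big).$$

Under the flat law, $|x|^2/h$ is chi-squared with $N+\kappa$ degrees of freedom. Also $1\le s(y)/y\le e^{y^2/24}$ and $\sum_\alpha m_\alpha\alpha(x)^2\le CN|x|^2$. It follows that $0\le\Lambda\le Cn^2t$ for $t\le c$. This proves (13) for $t\le t_0=n^{-2K-2}$.

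For larger $t$, integrating from $t_0$ gives (13) with an extra factor $\log n$ in the remainder. Taking one more term of the expansion removes this factor. ∎

### D. Matching the two regimes

*Proof of (7) and of parts 1 and 2 of Proposition 2.* Insert formula (22) of the Appendix into (13), and use $nh=2t/\beta$. Note that $\kappa$ and $|\rho|^2$ are polynomials in $n$ of degrees two and three, without constant term. We obtain
$$\log p_N=-\Big(\frac{\beta-1}2N+\gamma\Big)\log h+\sum_{k=0}^Kn^{2-k}P_k(t)+O\big(n^{1-K}(1+t)^{C_K}\big).\tag{18}$$
Here $P_k-F_k$ is a linear combination of $1$, $t$ and $\log t$ for $k\le2$, and a constant for $k\ge3$. For $k=2$, the coefficient of $\log t$ is $\gamma$.

Let $\Delta^2$ denote the second difference in $N$ at fixed $h$. In either class, Proposition 1 gives $\Delta^2\log p_N=O(N^{-\infty})$ whenever $Nh\ge N^\varepsilon$.

*Step 1: the coefficients at infinity.* Put $\tilde P_k=t^{2-k}P_k$, so that $n^{2-k}P_k=\hbar^{k-2}\tilde P_k$. We show by induction on $k$ that $\tilde P_k''(t)=O(t^{-\infty})$.

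Fix $L\ge2$. For large $t$, choose $N=\lceil t^L\rceil$ and $\hbar=t/n$. Proposition 1 then applies with $\varepsilon=1/(2L)$. Taking the second difference of (18) with $K=k+2$ gives
$$\sum_{j=0}^{k+2}\hbar^j\tilde P_j''(t_j)=O(\hbar^{k+1}t^C)\qquad\text{for some }t_j\text{ with }|t_j-t|\le d\hbar .$$

Divide by $\hbar^k$. The terms with $j<k$ are $O(t^{-\infty})$ by induction, because $\hbar^{-1}$ is polynomial in $t$. The terms with $j>k$, and the error in replacing $t_k$ by $t$, are $O(\hbar t^C)$. Thus $\tilde P_k''(t)=O(t^{C+1-L})$, with an exponent $C$ independent of $L$. This proves the claim.

Integrating twice, we find unique constants $A_k,B_k$ such that
$$\Phi_k(t):=P_k(t)-A_kt^{k-1}-B_kt^{k-2}=O(t^{-\infty}).\tag{19}$$
For $k\ge3$, this function is also bounded near zero. This proves part 1. The subtracted terms contribute
$$n^{2-k}\big(A_kt^{k-1}+B_kt^{k-2}\big)=nA_k\hbar^{k-1}+B_k\hbar^{k-2},\tag{20}$$
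which is affine in $N$ at fixed $h$.

*Step 2: a uniform bound on second differences.* Fix $K\ge2$ and put $K'=K+3$. Choose $\varepsilon\in(0,1)$ with $\varepsilon C_{K'}\le1$, and set
$$r_N(h)=\log p_N-\sum_{k=0}^{K'}n^{2-k}\Phi_k(t).$$
If $Nh\le N^\varepsilon$, then (18) and (20) give $\Delta^2r_N=O(N^{2-K'})$. If $Nh\ge N^\varepsilon$, then Proposition 1 and (19) give $\Delta^2r_N=O(N^{-\infty})$. Therefore
$$\sup_{h>0}|\Delta^2r_N(h)|=O(N^{-1-K}).$$

*Step 3: summation.* Summing twice from $N$ to infinity at fixed $h$ yields
$$r_N(h)=Nf(h)+g(h)+O(N^{1-K})$$
uniformly in $h$. The terms with $K<k\le K'$ are uniformly $O(N^{1-K})$ by part 1. This proves (7).

By (19), at fixed $h$ we have
$$f=\lim_{N\to\infty}\log\frac{p_N}{p_{N-1}},\qquad g=\lim_{N\to\infty}(\log p_N-Nf).\tag{21}$$
So $f$ and $g$ do not depend on $K$. Part 2 follows from (21) and Proposition 1. ∎

### E. The first two coefficients

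*Proof of part 3 of Proposition 2.* In class $A$ with $\beta=2$, formula (3) can be rewritten as
$$\log p_N=\sum_{j\ge1}(N-j)\log(1-e^{-jh})-\sum_{j\ge1}\frac{e^{-jt}}{4j\sinh^2(jh/2)} .$$
By (21), the first sum is $Nf+g$. Dividing the remaining term by $N^2$ and letting $N\to\infty$ at fixed $t$ gives (8) in this case.

In general, $t\Phi_0'$ is the unique rapidly decreasing function that differs from $G_0$ by a Laurent polynomial. Since $G_0$ depends on the model only through the factor $\beta/d$, formula (8) follows.

For $\Phi_1$, differentiating (11) in $t$ gives $\dot\mu(\Xi\zeta)=t^{-2}\mu(x\zeta)$. Take $\zeta=\mathcal I\psi$ and use the symmetry in Lemma 4. Then
$$\dot\mu(\psi)=\mu(V\psi'),\qquad V=\frac{\mathcal I(x^2)}{2t^2}.$$
So $\mu_t$ is transported by the flow of the smooth odd field $V$. Its entropy therefore has derivative $\mu(V')$, and $\mu(W)$ has derivative $\mu(VW')$. By (15) and (17),
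$$G_1+\frac1{2d}=\frac td\,\mu(JV)=\frac td\,\partial_t\Big[\big(1-\tfrac\beta2\big)\Big(\log2t+\frac{S(t)}t\Big)+\mu(W)\Big].$$

To evaluate $\mu(W)$, differentiate $t\varrho$ in $t$. The result is the law of $x$ when $\sinh\frac x2=\sqrt{e^t-1}\,\sin\theta$ with $\theta$ uniform. Under this law, $\log|s(x)|$ has mean $\frac12\log(e^t-1)$, and $\log(2\cosh\frac x2)$ has mean $\log(1+e^{t/2})$. Integrating in $t$ gives
$$t\,\mu(\log|s|)=\frac{t^2}4+\frac12\operatorname{Li}_2(e^{-t})-\frac{\pi^2}{12},\qquad t\,\mu\big(\log(2\cosh\tfrac x2)\big)=\frac{t^2}4+2\operatorname{Li}_2(-e^{-t/2})+\frac{\pi^2}6 .$$

Now use $s(2x)=2s(x)\cosh\frac x2$. After multiplication by $t$, the two sides of (9) differ by a linear combination of $1$, $t$, $t\log t$ and $t^2$. Both then tend to zero at infinity, so they are equal. ∎

## V. Explicit formulas for the free energies

### A. Small variance

**Proposition 4.** *As $h\to0$, we have the asymptotic expansions*
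$$f\sim-\frac{\beta-1}2\log h+d\sum_{k\ge0}A_k\hbar^{k-1},\qquad g\sim-\gamma\log h+\sum_{k\ge0}B_k\hbar^{k-2}.$$
*For $h\le1$, the remainder in (13) is $O(n^{1-K}(1+t)^K)$.*

*Proof.* Compare (7) with (18) and (20) at the two ranks $\lceil1/h\rceil$ and $2\lceil1/h\rceil$, where $t$ is bounded. Solving for $f$ and $g$ gives the sums over $k\le K$, with remainders $O(h^K)$ and $O(h^{K-1})$ respectively. Substituting these back into (7) gives (18), and hence (13), with remainder $O(N^{1-K}+Nh^K+h^{K-1})$. ∎

**Remark 2.** The ordinary 't Hooft expansion (13) thus remains valid to all orders for $t\le N^\theta$, for any fixed $\theta<1$.

### B. Positive definite matrices

Define the periodic functions
$$\psi^{(1)}(\theta)=2\tan\frac\theta2\sum_{j\in\mathbb Z}\frac{e^{-(\theta+2\pi j)^2/h}}{\theta+2\pi j},\qquad\psi^{(4)}(\theta)=\sum_{k\ge1}ke^{-h(k^2-1)/2}\,\frac{\sin k\theta}{\sin\theta}.$$
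Let $L_k^{(\beta)}=\frac1\pi\int_0^\pi\cos(k\theta)\log\psi^{(\beta)}(\theta)\,d\theta$.

**Proposition 5.** *In class $A$, the free energies for $\beta=1,2,4$ are as follows. The formulas for $f$ also hold in class $BC$.*

| $\beta$ | $f$ | $g$ |
|---|---|---|
| $1$ | $\frac12L_0^{(1)}$ | $\frac12\sum_{k\ge1}k(L^{(1)}_k)^2+\sum_{k\ge0}L^{(1)}_{2k+1}$ |
| $2$ | $\sum_{j\ge1}\log(1-e^{-jh})$ | $-\sum_{j\ge1}j\log(1-e^{-jh})$ |
| $4$ | $L_0^{(4)}$ | $\frac12\sum_{k\ge1}k(L^{(4)}_k)^2-\sum_{k\ge1}L^{(4)}_{2k}$ |

*Proof.* The case $\beta=2$ was treated in Section IV-E. By (21), it suffices to work at fixed $h$ and along a subsequence of ranks, where classical results apply.

De Bruijn's identities [17], used as in [4], give $p_N=\operatorname{Pf}(e_{j-i})_{i,j\le2m}$, where

- $e_k=\operatorname{erf}(k\sqrt h/2)$ and $N=2m$, for $\beta=1$;
- $e_k=ke^{-h(k^2-1)/2}$ and $N=m$, for $\beta=4$.

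In both cases $e_k=\frac1\pi\int_0^\pi\varphi(\theta)\sin k\theta\,d\theta$, with $\varphi=\cot(\theta/2)\,\psi^{(1)}$ and $\varphi=2\sin\theta\,\psi^{(4)}$ respectively. For $\beta=1$, this follows by periodising $e_k=\frac1\pi\int_{\mathbb R}e^{-\theta^2/h}\sin(k\theta)\,d\theta/\theta$.

Both $\psi^{(\beta)}$ are smooth, even and strictly positive. For $\beta=1$, positivity holds because $\varphi'<0$ on $(0,2\pi)$, $\varphi(\pi)=0$, and $\varphi\sim2/\theta$ at zero. For $\beta=4$, the function is a positive multiple of the derivative of $\sum_{k\in\mathbb Z}e^{-hk^2/2}e^{ik\theta}$ with respect to $\cos\theta$. This derivative is positive by Jacobi's triple product.

Gordon's identity [18] states that, for an odd sequence $(e_k)$,
$$\operatorname{Pf}(e_{j-i})_{i,j\le2m}=\det\big(e_{|i-j|+1}+e_{|i-j|+3}+\dots+e_{i+j-1}\big)_{i,j\le m}.$$
The entries on the right equal $\frac1\pi\int_0^\pi\varphi\,\sin i\theta\,\sin j\theta\,d\theta/\sin\theta$. Let $\psi_k$ denote the Fourier coefficients of $\psi^{(\beta)}$. For $\beta=4$, we obtain $\det(\psi_{i-j}-\psi_{i+j})$.

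For $\beta=1$, replace $\sin i\theta/\sin\theta$ by $\cos((i-\frac12)\theta)/\cos\frac\theta2$. These polynomials in $\cos\theta$ have the same degree and leading coefficient, so the determinant is unchanged. It becomes $\det(\psi_{i-j}+\psi_{i+j-1})$.

Finally, we use the strong Szegő theorem for these determinants with smooth, positive, even symbols [19, Propositions 3.3 and 4.1]. Their logarithms equal $mL_0+\frac12\sum_{k\ge1}kL_k^2+o(1)$, plus $-\sum_{k\ge1}L_{2k}$ for $\det(\psi_{i-j}-\psi_{i+j})$, and plus $\sum_{k\ge0}L_{2k+1}$ for $\det(\psi_{i-j}+\psi_{i+j-1})$. ∎

### C. The Siegel domain

**Proposition 6.** *Let $(\beta,a,b)=(1,0,1)$, so that $t=Nh$. Uniformly in $h>0$ and in large $N$,*
$$\begin{aligned}\log z_N={}&\frac{N(N+1)(2N+1)}{12}\,h+\frac N2L_0^{(1)}+\frac{\operatorname{Li}_3(1)-\operatorname{Li}_3(e^{-t})}{h^2}\\&+\frac1h\Big[\frac{S(t)}2+\frac{\operatorname{Li}_2(e^{-t})}4+\operatorname{Li}_2(-e^{-t/2})+\frac{\pi^2}{24}\Big]-\frac1{12}\log\frac{\min(1,t)}{\min(1,h)}+O(1).\end{aligned}$$

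*Proof.* We use (7) with $K=2$, taking $f$ from Proposition 5. At a fixed rank, $\log p_N$ is bounded for $h\ge1$. Applying (7) at two fixed large ranks therefore shows that $g$ is bounded for $h\ge1$. Together with Proposition 4, this gives
$$g=B_0\hbar^{-2}+B_1\hbar^{-1}-\gamma\log\min(1,h)+O(1)\qquad\text{for all }h>0.$$

By (19), $B_k=-\lim_{t\to0}t^{2-k}\Phi_k(t)$ for $k=0,1$. Formulas (8) and (9) then give $B_0=\frac14\operatorname{Li}_3(1)$ and $B_1=\frac14S_\infty+\frac{\pi^2}{48}$. Equation (19) also gives $\Phi_2=\gamma\log\min(1,t)+O(1)$. It remains to substitute $\hbar=h/2$, $\rho_i=i$, and the value $\gamma=-\frac1{12}$ from the Appendix. ∎

**Remark 3.** In every case, $f$ and $g$ can be eliminated in favour of integrals of much lower rank. Applying (7) at ranks $N_1$ and $2N_1$, with the same $h$, determines $Nf+g$ up to $O(NN_1^{-K})$ for $N\ge N_1$. For any fixed $\varepsilon\in(0,1)$ and $L$, two integrals of rank $O(N^\varepsilon)$ thus determine $z_N$ with relative error $O(N^{-L})$, uniformly in $h$.

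## VI. Conclusion

For fixed root multiplicities, the single expansion (7) describes the partition function in the nearly flat regime, in the 't Hooft regime, at fixed or large variance, and in all intermediate ranges. For real, complex and quaternionic positive definite matrices, every term is given by an explicit formula or a finite recursion.

Some questions remain. We have no closed form for the boundary free energy of the Siegel domain, or for $f$ when $\beta\notin\{1,2,4\}$. The constants in the remainders have not been computed. Finally, the proof does not cover families such as $\mathrm{SO}(N,N+\nu)$ with $\nu$ growing with $N$.

## Appendix: The flat partition function

Put $\theta=\beta/2$. The Mehta and Laguerre–Selberg integrals [20] give
$$z_N^0=h^{\kappa/2}\prod_{j=1}^N\frac{\Gamma(j\theta)}{\Gamma(\theta)}$$
in class $A$, and
$$z_N^0=(2h)^{\kappa/2}\Big(\frac{2^{b-1}}{\sqrt\pi}\Big)^N\prod_{j=1}^N\frac{\Gamma(j\theta)\,\Gamma\big((j-1)\theta+\frac{a+b+1}2\big)}{\Gamma(\theta)}$$
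in class $BC$.

By Stirling's series and the Euler–Maclaurin formula, $\sum_{j\le N}\log\Gamma(j\theta+u)$ equals
$$\Big(\frac\theta2N^2+\Big(\frac\theta2+u-\frac12\Big)N+\text{const}\Big)\log N$$
plus an asymptotic series in $N^2,N,1,N^{-1},\dots$. We have $\kappa=\theta N(N-1)$ in class $A$ and $\kappa=\beta N(N-1)+(a+b)N$ in class $BC$. In both classes, there are therefore constants $\gamma$ and $\gamma_k$ such that
$$\log z_N^0\sim\frac\kappa2\log(nh)+\Big(\frac{\beta-1}2N+\gamma\Big)\log n+\sum_{k\ge0}\gamma_kn^{2-k}.\tag{22}$$
The remainders do not depend on $h$.

For the Siegel domain, the duplication formula gives $z_N^0=h^{N^2/2}(2/\pi)^{N/2}\prod_{j<N}j!$. The expansion of the Barnes function then shows that $\gamma=-\frac1{12}$.
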